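\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}

\title{The Reference Index: An Exact Form of the Randomized BH Theorem}
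\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng and Fu proved that the Benjamini--Hochberg (BH) procedure has false discovery rate (FDR) at most $\pi_0\alpha$ when super-uniformity and positive regression dependence hold for a randomly chosen null. This paper replaces their sufficient condition by an exact one. To every joint law we attach an index $\kappa$, defined through a monotone family of reference distributions, and prove that $\FDR\leq\kappa\pi_0\alpha$. A minimax theorem shows that $\kappa$ equals the worst-case inflation when monotonically dependent alternatives may be appended. Hence $\kappa\leq1$ is necessary and sufficient for the classical bound to survive this operation. The framework strictly contains the randomized one, and it also covers e-values and general sub-competition statistics. We then treat heterogeneous nulls that depend on a shared latent variable, and show that heterogeneity costs at most a factor $1.9$ beyond an index of the dependence. For conformal p-values, a shared control or a shared variance estimate, the optimal factor is the same as under independence.
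\end{abstract}

\noindent\textbf{Keywords:} BH procedure, Competition test, Compound p-value, Conformal test, Duality, False discovery rate

\section{Introduction}

The BH procedure \citep{bh1995} is the standard way to control the FDR. At level $\alpha$ it satisfies $\FDR\leq\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls, provided that the null p-values are super-uniform and have positive regression dependence on a subset (PRDS; \citealp{by2001}). Conformal tests \citep{bates2023}, competition tests such as the knockoff filter \citep{bc2015} and the eBH procedure \citep{wr2022} can all be written as BH applied to suitable statistics. Their guarantees, however, were obtained under quite different assumptions.

\citet{deng2026} unified the classical, conformal and competition cases. Their main theorem imposes super-uniformity and PRDS only on a uniformly chosen null index. This condition is sufficient but not necessary, and weighting, domination and pooling each need a separate theorem. It does not cover e-values or sub-competition statistics with dependent labels. It can also fail for independent nulls with unequal marginal laws, and Deng and Fu ask for bounds that account for such heterogeneity and for dependence together.

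Several other results are close to these questions. \citet{br2008} isolated the dependency control inequality behind the PRDS proof, and \citet[Remark~9]{goeman2026} notes that only its average over the nulls, at the BH threshold, is needed. Reverse martingales give another sufficient condition \citep{sts2004,hj2015}. \citet{su2018} bounds the FDR when the alternatives depend arbitrarily on the nulls. For compound p-values, which are valid only on average \citep{armstrong2022}, \citet{bs2025} proved $\FDR\leq1.93\alpha$ under independence and showed that PRDS allows an inflation of order $\log m$. Their bound has been applied conditionally \citep{ir2026}, which requires validity given the conditioning variable. Conditional independence alone does not remove the logarithm, even for identically distributed nulls \citep{lz2027}.

This paper makes three contributions.

\textit{An exact condition.} We define the reference index $\kappa$ of an arbitrary joint law and prove that $\FDR\leq\kappa\pi_0\alpha$. The index equals the worst-case inflation over a class of monotone extensions of the testing problem (Theorem~\ref{thm:main}). The proof identifies the dual of the dependency control inequality (Theorem~\ref{thm:dual}).

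\textit{Embedding theorems.} The randomized, weighted, dominated and random-subset theorems of Deng and Fu all follow from bounds on $\kappa$. So do the guarantees for reverse martingales, compound e-values and unrestricted sub-competition statistics. Independent studies of any of these types can be pooled in one BH procedure.

\textit{Heterogeneity under dependence.} For conditionally independent nulls we prove a decoupling bound in which dependence enters through a reference index and heterogeneity through a universal constant (Theorem~\ref{thm:decouple}). For conformal and log-concave shared-noise models we show that dependence leaves the optimal constant unchanged (Theorem~\ref{thm:sharp}).

\section{Preliminaries}

\subsection{Notation}

The hypotheses are indexed by $[m]=\{1,\dots,m\}$. The true nulls form $\cH_0$, the alternatives form $\cH_1$, and we put $m_0=|\cH_0|\geq1$ and $\pi_0=m_0/m$. The statistics are $\bP\in[0,1]^m$. Any value above one is replaced by one, which changes no rejection at a level $\alpha<1$. The index $J$ is uniform on $\cH_0$ and independent of the data, and $N_0(t)=\sum_{j\in\cH_0}\ind\{P_j\leq t\}$.

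We write $\bP_{(\cdot)}$ for $\bP$ sorted in non-decreasing order, and $\bP^j_{(\cdot)}$ for the sorted vector with $P_j$ left out. Inequalities between vectors and the maximum $x\vee t$ are taken coordinatewise. All sets and maps are Borel. Monotonicity of a conditional probability is required only where the conditioning event has positive probability.

\subsection{The randomized BH procedure}

\begin{Def}[BH procedure]
For $\alpha\in(0,1)$ let $q_k=\alpha k/m$. Let $K$ be the largest $k\in[m]$ with $P_{(k)}\leq q_k$, or zero if there is none. The BH procedure rejects the $K$ smallest statistics. Its false discovery proportion is $\FDP=N_0(q_K)/(K\vee1)$, and $\FDR_\alpha(\bP)=\EE[\FDP]$.
\end{Def}

\begin{Def}[Randomized BH-validity]
The vector $\bP$ is \emph{randomized super-uniform} if $\PP(P_J\leq t)\leq t$ for all $t\in[0,1]$. It is \emph{randomized BH-valid} if, in addition, $\PP(\bP^J_{(\cdot)}\in D\mid P_J\leq t)$ is non-decreasing in $t$ for every non-decreasing set $D$.
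\end{Def}

\begin{Thm}[{\citealp[Theorem~8]{deng2026}}]
\label{thm:df}
Randomized BH-validity implies $\FDR_\alpha(\bP)\leq\pi_0\alpha$ for all $\alpha\in(0,1)$.
\end{Thm}

\subsection{Conformal and competition methods}

Test scores $X_1,\dots,X_m$ and calibration scores $Y_1,\dots,Y_n$ give the conformal p-values
\begin{equation}
\label{eq:conformal}
P_j=\frac{1+\sum_{i=1}^n\ind\{Y_i\geq X_j\}}{n+1}.
\end{equation}
Scores $\bW\in[0,\infty)^m$ and labels $\bL\in\{0,1\}^m$ are \emph{sub-competition statistics} with parameter $r>0$ if $\PP(L_j=1\mid\bW,\bL_{-j})\leq r/(1+r)$ for all $j\in\cH_0$. With $R_-(w)=|\{i:W_i\geq w,\ L_i=0\}|$, the competition procedure is BH applied to
\begin{equation}
\label{eq:competition}
P_j=\begin{cases}
\min\{1,\ r(1+R_-(W_j))/m\},&L_j=1,\\
1,&L_j=0;
\end{cases}
\end{equation}
see \citet[Theorem~4 and Section~4.2]{deng2026}.

\section{The reference framework}

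\subsection{Reference BH-validity and FDR control}

Theorem~\ref{thm:df} asks the conditional laws given $P_J\leq t$ to increase with $t$. We relax this in two ways. First, the laws that increase need not be the conditional laws themselves, as long as they dominate the relevant joint probabilities. Slack in super-uniformity can then compensate for a failure of PRDS. Second, the comparison at $t$ may ignore the positions of the statistics below $t$.

\begin{Def}[Reference index]
\label{def:index}
A set $D\subseteq[0,1]^d$ is \emph{$t$-increasing} if $x\in D$ and $x\vee t\leq y\vee t$ imply $y\in D$. Let $\bS\in[0,1]^d$ be a random vector, with $J$ independent of $(\bP,\bS)$. A \emph{$\kappa$-reference} is a family $(\rho_t)_{0<t<1}$ of probability measures on $[0,1]^d$ such that
\begin{enumerate}
\item[(R1)] $\PP(P_J\leq t,\ \bS\in A)\leq\kappa\,t\,\rho_t(A)$ for all $t$ and all sets $A$;
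\item[(R2)] $\rho_s(D)\leq\rho_t(D)$ for all $s<t$ and all $t$-increasing sets $D$.
\end{enumerate}
Let $\kappa(\bP;\bS)\in[0,\infty]$ be the infimum of the $\kappa\geq0$ for which a $\kappa$-reference exists. The \emph{reference index} is $\kappa(\bP)=\kappa(\bP;\bP_{(\cdot)})$, and $\bP$ is \emph{reference BH-valid} if $\kappa(\bP)\leq1$.
\end{Def}

A particular law may satisfy $\FDR\leq\pi_0\alpha$ simply because its alternatives are favourably placed. To state a converse, we therefore allow further alternatives to be added.

\begin{Def}[Monotone extension]
A map $g:[0,1]^d\to[0,1]^n$ is \emph{tail-monotone} if, for every $t\in(0,1)$, $x\vee t\leq y\vee t$ implies $g(x)\vee t\leq g(y)\vee t$. A \emph{monotone extension} of $\bP$ is a vector
\[
\widetilde\bP=\bigl(\bP,\ h(\bP_{(\cdot)},\xi)\bigr)\in[0,1]^{m+n},\qquad n\geq0,
\]
where $\xi$ is independent of $\bP$ and each $h(\cdot,\xi)$ is tail-monotone. The $n$ added hypotheses are alternatives, so the null proportion becomes $\widetilde\pi_0=m_0/(m+n)$.
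\end{Def}

Appending independent alternatives is a monotone extension. In every monotone extension the added statistics are non-decreasing functions of $\bP$ given $\xi$, so classical PRDS is preserved. The following is our main result.

\begin{Thm}[Exact FDR bound]
\label{thm:main}
For every random vector $\bP\in[0,1]^m$ and every $\alpha\in(0,1)$,
\begin{equation}
\label{eq:bound}
\FDR_\alpha(\bP)\leq\kappa(\bP)\,\pi_0\alpha .
\end{equation}
Every monotone extension satisfies $\kappa(\widetilde\bP)\leq\kappa(\bP)$, and
\begin{equation}
\label{eq:exact}
\kappa(\bP)=\sup_{\alpha\in(0,1)}\ \sup_{\widetilde\bP}\ \frac{\FDR_\alpha(\widetilde\bP)}{\widetilde\pi_0\,\alpha},
\end{equation}
where $\widetilde\bP$ ranges over the monotone extensions of $\bP$. In particular, $\bP$ is reference BH-valid if and only if $\FDR_\alpha(\widetilde\bP)\leq\widetilde\pi_0\alpha$ for every level and every monotone extension.
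\end{Thm}

Reference BH-validity is thus the weakest condition that implies the classical bound and, like PRDS, passes to monotone extensions. If $P_J$ is exactly uniform, the reference family is forced and the condition becomes explicit.

\begin{Coro}[The exactly uniform case]
\label{cor:uniform}
Suppose that $P_J$ is uniform on $[0,1]$. The classical bound holds for all levels and all monotone extensions if and only if
\[
\PP(\bP^J_{(\cdot)}\in D\mid P_J\leq s)\leq\PP(\bP^J_{(\cdot)}\in D\mid P_J\leq t)
\]
for all $0<s<t<1$ and all $t$-increasing sets $D\subseteq[0,1]^{m-1}$.
\end{Coro}

\begin{remark}[Failure of the nominal level]
If $\kappa(\bP)>1$, choose $\alpha$ and an extension of length $M$ with $\FDR_\alpha(\widetilde\bP)>\alpha m_0/M$. Divide $\widetilde\bP$ by an integer $\ell$ and append $(\ell-1)m_0$ nulls equal to one. This step preserves randomized super-uniformity. At level $\alpha_\ell=\alpha\{M+(\ell-1)m_0\}/(\ell M)$, BH makes the same rejections as before. Since $\alpha_\ell\to\alpha m_0/M$, the FDR exceeds the nominal level $\alpha_\ell$ itself for large $\ell$.
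\end{remark}

\subsection{The dual form of the index}

\begin{Def}[Admissible threshold]
A map $\tau:[0,1]^d\to(0,1)$ with finitely many values is \emph{admissible} if $\{\tau<t\}$ is $t$-increasing for every $t\in(0,1)$.
\end{Def}

An admissible threshold is non-increasing in the data, and it is also a stopping time when $t$ runs downward. The PRDS proof uses the first property of the BH threshold, and the martingale proof uses the second.

\begin{Thm}[Duality]
\label{thm:dual}
For every $(\bP,\bS)$ and every dense set $\cT\subseteq(0,1)$,
\begin{equation}
\label{eq:dual}
\kappa(\bP;\bS)=\sup_\tau\ \EE\left[\frac{\ind\{P_J\leq\tau(\bS)\}}{\tau(\bS)}\right],
\end{equation}
where $\tau$ ranges over the admissible thresholds with values in $\cT$. If this quantity is finite, the infimum in Definition~\ref{def:index} is attained.
\end{Thm}

The expectation in \eqref{eq:dual} is the averaged dependency control functional of \citet{br2008}. Bounding it by $\kappa$ uses the telescoping argument of \citet{by2001}. The new direction is the converse: a bound over all admissible thresholds always comes from a reference family. Its proof is a separation argument in the spirit of \citet{strassen1965}. To deduce \eqref{eq:exact}, we use alternatives to steer the BH threshold, as \citet{su2018} does without a monotonicity constraint.

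\subsection{Embedding theorems}

\begin{Thm}[Embedding randomized BH and its variants]
\label{thm:embed-prds}
Let $Q\leq P_J$ be a random variable and $\cG$ a $\sigma$-field, both of which may involve $J$. Let $\Lambda\geq0$ be $\cG$-measurable. Suppose that, conditionally on $\cG$ and for $t\in(0,1)$,
\begin{enumerate}
\item[(i)] $\PP(Q\leq t\mid\cG)\leq\Lambda t$;
\item[(ii)] $\PP(\bP^J_{(\cdot)}\in D\mid Q\leq t,\cG)$ is non-decreasing in $t$ for every non-decreasing set $D$.
\end{enumerate}
Then $\kappa(\bP)\leq\EE[\Lambda]$.
\end{Thm}

Table~\ref{tab:embed} lists the choices that recover the results of Deng and Fu from \eqref{eq:bound}.

\begin{table}[htbp]
\centering
\caption{Theorems of \citet{deng2026} as instances of Theorem~\ref{thm:embed-prds}. The variable $Q$ is the $J$th statistic, except in the dominated case, where it is the $J$th bounding variable.}
\label{tab:embed}
\begin{tabular}{llll}
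\toprule
Result & Statistics & $\cG$ & $\Lambda$\\
\midrule
Randomized BH (Theorem 8) & $P_j$ & trivial & $1$\\
Classical, dominated BH (Theorems 1, 6) & $P_j$ & $\sigma(J)$ & $1$\\
Weighted BH (Theorem 5) & $P_j/E_j$ & $\sigma(J,\mathbf E)$ & $E_J$\\
Random subset $\eta$ (Theorem 7) & $P_j|\eta|/m$ on $\eta$, else $1$ & $\sigma(J,\eta)$ & $m\ind\{J\in\eta\}/(|\eta|\vee1)$\\
\bottomrule
\end{tabular}
\end{table}

Reference BH-validity is strictly weaker than randomized BH-validity. Let three null p-values be a uniformly random permutation of $(1/3,2/3,1)$. The point mass at the sorted vector is a $1$-reference. However, given $P_J\leq t$, the probability that both remaining values are at least $2/3$ falls from $1$ at $t=1/3$ to $1/2$ at $t=2/3$.

\begin{Thm}[Embedding reverse martingales and e-values]
\label{thm:embed-e}
\leavevmode
\begin{enumerate}
\item[(i)] If $\bP$ is randomized super-uniform and $\EE[N_0(s)/s\mid\bP\vee t]\leq N_0(t)/t$ for $0<s<t<1$, then $\kappa(\bP)\leq1$.
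\item[(ii)] If $E_j\geq0$, $\sum_{j\in\cH_0}\EE[E_j]\leq m$ and $P_j=\min\{1,1/E_j\}$, then $\pi_0\kappa(\bP)\leq1$.
\end{enumerate}
\end{Thm}

\begin{Thm}[Embedding sub-competition statistics]
\label{thm:embed-cp}
For arbitrary sub-competition statistics, the vector \eqref{eq:competition} satisfies $\pi_0\kappa(\bP)\leq1$.
\end{Thm}

FDR control for each of these procedures alone is known, and the proofs adapt the arguments of \citet{sts2004}, \citet{wr2022} and \citet{bcs2020}, respectively. The embeddings show that all three guarantees come from one condition. The corresponding embedding of Deng and Fu requires the conditional odds of each null label to be constant, and Theorem~\ref{thm:embed-cp} removes this restriction.

\section{Theoretical applications of the reference framework}

\subsection{Compound p-values under dependence}

Randomized super-uniformity is the compound p-value condition up to a scale factor $\pi_0$. Define
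\[
C_*=\sup\frac{\FDR_\alpha(\bP)}{\pi_0\alpha},
\]
where the supremum is over all $m$, $\cH_0$ and $\alpha$, and all randomized super-uniform $\bP$ with independent coordinates. After rescaling, Theorem~1 and Proposition~2 of \citet{bs2025} give $7/6\leq C_*\leq1.93$. Their Proposition~6 shows that no constant works if independence is replaced by PRDS. We separate dependence from heterogeneity by comparing $P_J$ with a fresh copy of the data.

\begin{Thm}[Decoupling]
\label{thm:decouple}
Suppose that, given a random element $Z$, the variables $P_j$, $j\in\cH_0$, and the vector $\bP_{\cH_1}$ are mutually independent. Let $\bP'$ be a conditionally independent copy of $\bP$ given $Z$. Let $\bS'$ be $\bP'$ with its null and non-null coordinates sorted separately. Then, for every $\alpha\in(0,1)$,
\[
\FDR_\alpha(\bP)\leq1.9\,\kappa(\bP;\bS')\,\pi_0\alpha .
\]
\end{Thm}

The proof borrows from Barber and Samworth the idea of a recursion over the number of false discoveries, driven by tail bounds for Bernoulli sums. We turn it into an inequality at each separate threshold, whose right-hand side is the law of a randomized admissible threshold. This form can be averaged over $Z$.

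\begin{Coro}[Monotone latent variables]
\label{cor:latent}
In Theorem~\ref{thm:decouple}, let $Z\in\RR^p$, and let the law of $\bP$ given $Z=z$ be stochastically non-decreasing in $z$. Suppose that a super-uniform variable $Q$ satisfies
\[
\frac1{m_0}\sum_{j\in\cH_0}\PP(P_j\leq t\mid Z)\leq\PP(Q\leq t\mid Z),\qquad 0<t<1,
\]
and that the law of $Z$ given $Q\leq t$ is stochastically non-decreasing in $t$. Then $\FDR_\alpha(\bP)\leq1.9\,\pi_0\alpha$ for all $\alpha\in(0,1)$.
\end{Coro}

One may take $Q=P_J$. No individual null needs to be super-uniform, and the average null needs to be super-uniform only after integrating over $Z$. For two standard kinds of dependence we can identify the optimal constant.

\begin{Thm}[The optimal constant under shared noise]
\label{thm:sharp}
Let $\Gb$ be a continuous, strictly decreasing survival function on $\RR$. Let $\bX\in\RR^m$ be such that $X_j$, $j\in\cH_0$, and $\bX_{\cH_1}$ are mutually independent, and
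\[
\frac1{m_0}\sum_{j\in\cH_0}\PP(X_j\geq x)\leq\Gb(x),\qquad x\in\RR .
\]
Construct $\bP$ in either of the following ways.
\begin{enumerate}
\item[(i)] Use \eqref{eq:conformal}, where $Y_1,\dots,Y_n$ are i.i.d.\ with survival function $\Gb$ and independent of $\bX$.
\item[(ii)] Assume that $\Gb$ is log-concave. Let $Z$ be independent of $\bX$, with a positive log-concave density on $\RR$. Set $P_j=\Hb(X_j-Z)$, where $\Hb(y)=\EE[\Gb(y+Z)]$.
\end{enumerate}
Then $\FDR_\alpha(\bP)\leq C_*\pi_0\alpha$ for all $\alpha\in(0,1)$. In neither family can $C_*$ be replaced by a smaller constant.
\end{Thm}

Part (i) allows the calibration sample to come from the mixture of the null laws, in which case no test score need be exchangeable with it. Part (ii) includes one-sided normal comparisons with a shared control. After taking logarithms of absolute values, it also includes two-sided $t$-tests with a shared independent variance estimate. In these examples only the average null tail has to be bounded by the normal tail.

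\subsection{Integration of heterogeneous procedures}

Randomized BH-validity is not preserved when independent vectors are concatenated \citep[Section~4.2]{deng2026}. Reference BH-validity is.

\begin{Thm}[Integration]
\label{thm:integration}
Let $\bP=(\bP^1,\dots,\bP^G)$ consist of independent blocks, with $m_0^g$ nulls in block $g$. Then
\[
m_0\,\kappa(\bP)\leq\sum_{g:\,m_0^g\geq1}m_0^g\,\kappa(\bP^g).
\]
Hence $\FDR_\alpha(\bP)\leq\alpha$ whenever each block is randomized BH-valid or is of a type in Theorems~\ref{thm:embed-e} and~\ref{thm:embed-cp}.
\end{Thm}

This contains Theorems~14 and~15 of Deng and Fu and extends them to sub-competition statistics and e-values.

\section{Discussion}

The reference index turns the randomized BH theorem into an equivalence. PRDS, reverse martingales, e-values and competition labels are different ways of producing a reference family. Conversely, every guarantee that survives monotone extensions comes from such a family. The converse concerns extensions, and BH applied to $\bP$ alone may still control the FDR when $\kappa(\bP)>1$.

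Two questions remain. First, we have not computed $C_*$; any upper bound on it transfers to the dependent models of Theorem~\ref{thm:sharp}. Second, the constant $1.9$ in Theorem~\ref{thm:decouple} has not been optimized. Taking $Z$ constant shows that the best constant there is at least $C_*$, and we do not know whether the two are equal.

\clearpage
\part*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theLemma}{S\arabic{Lemma}}

Section~\ref{s:main} proves the duality theorem and then the exact FDR bound. Sections~\ref{s:embed}, \ref{s:compound} and~\ref{s:integration} treat the embeddings, compound p-values and integration. Four auxiliary lemmas are stated where they are needed and proved in Section~\ref{s:lemmas}.

\section{Proofs for Duality and the Exact FDR Bound}
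\label{s:main}

If $s\leq t$, every $t$-increasing set is $s$-increasing. Hence a map $\tau$ with values in $\{t_1<\dots<t_L\}\subset(0,1)$ is admissible if and only if $\{\tau\leq t_k\}$ is $t_{k+1}$-increasing for each $k<L$. Sorting and appending constants are tail-monotone, as are compositions and concatenations of tail-monotone maps.

\begin{Lemma}
\label{lem:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] An admissible $\tau$ is non-increasing, and $\tau\circ g$ is admissible whenever $g$ is tail-monotone.
\item[(ii)] If $\tau$ is admissible and $x\vee\tau(x)=y\vee\tau(x)$, then $\tau(y)=\tau(x)$.
\item[(iii)] Suppose that the complement of $A_k$ is $q_k$-increasing for each $k\in[m]$, and let $k(x)=\max(\{1\}\cup\{k:x\in A_k\})$. Then $x\mapsto q_{k(x)}$ is admissible.
\end{enumerate}
\end{Lemma}

We use the following case of the minimax theorem of \citet{sion1958}. If $\mathcal K$ is compact and convex, $\mathcal F$ is convex, and $B$ is affine and continuous in each argument, then $\min_{\mathcal K}\sup_{\mathcal F}B=\sup_{\mathcal F}\min_{\mathcal K}B$.

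\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $\sigma$ be the supremum in \eqref{eq:dual}. Take a $\kappa$-reference and an admissible $\tau$ with values $t_1<\dots<t_L$. Put $D_k=\{\tau\leq t_k\}$ and $D_0=\emptyset$. By (R1) and (R2),
\begin{equation}
\label{eq:telescope}
\begin{split}
\EE\left[\frac{\ind\{P_J\leq\tau(\bS)\}}{\tau(\bS)}\right]
&\leq\kappa\sum_{k=1}^L\rho_{t_k}(D_k\setminus D_{k-1})\\
&=\kappa\rho_{t_L}(D_L)+\kappa\sum_{k<L}\{\rho_{t_k}(D_k)-\rho_{t_{k+1}}(D_k)\}\leq\kappa .
\end{split}
\end{equation}
Thus $\sigma\leq\kappa(\bP;\bS)$.

It remains to construct a $\sigma$-reference when $\sigma<\infty$. Passing to a dense subset cannot increase $\sigma$, so we may take $\cT$ countable. If $\sigma=0$, constant thresholds show that $\PP(P_J<1)=0$, and any constant family works. Otherwise set
\[
\nu_t(A)=\frac{\PP(P_J\leq t,\ \bS\in A)}{\sigma t}.
\]
Constant thresholds show that $\nu_t$ has mass at most one for $t\in\cT$. We write $\rho(f)$ for $\int f\,\rd\rho$.

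\emph{Step 1: finitely many thresholds.} Fix $t_1<\dots<t_L$ in $\cT$. Let $\mathcal K$ be the set of tuples $(\rho_1,\dots,\rho_L)$ of probability measures with $\rho_k\geq\nu_{t_k}$. It is nonempty, convex and weakly compact. Let $\mathcal F$ be the convex cone of tuples $(f_1,\dots,f_{L-1})$ of continuous non-decreasing functions with $f_k(x)=f_k(x\vee t_{k+1})$. With $f_0=f_L=0$, define
\[
B(\rho,f)=\sum_{k<L}\{\rho_k(f_k)-\rho_{k+1}(f_k)\}=\sum_{k=1}^L\rho_k(f_k-f_{k-1}).
\]

Fix $f\in\mathcal F$. Put $b_k=\min_x\{f_k(x)-f_{k-1}(x)\}$ and $g_k=f_k-b_1-\dots-b_k$. Then
\[
0=g_0\leq g_1\leq\dots\leq g_L=b,\qquad b=-(b_1+\dots+b_L).
\]
For $0<u<b$, let $\tau_u(x)=t_k$, where $k$ is the first index with $g_k(x)\geq u$. The set $\{\tau_u\leq t_k\}=\{g_k\geq u\}$ is $t_{k+1}$-increasing, so $\tau_u$ is admissible. Also, $g_k-g_{k-1}=\int_0^b\ind\{\tau_u=t_k\}\,\rd u$.

Choose $\rho_k$ by adding the missing mass of $\nu_{t_k}$ at a minimizer of $f_k-f_{k-1}$. By the definition of $\sigma$,
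\[
B(\rho,f)=\sum_{k=1}^L\nu_{t_k}(g_k-g_{k-1})-b
=\int_0^b\Bigl(\sum_{k=1}^L\nu_{t_k}\{\tau_u=t_k\}-1\Bigr)\rd u\leq0 .
\]
The minimax theorem now gives a single $\rho\in\mathcal K$ with $B(\rho,f)\leq0$ for all $f\in\mathcal F$. Taking only one $f_k$ to be nonzero gives $\rho_k(f_k)\leq\rho_{k+1}(f_k)$. Write $\rho_{t_k}=\rho_k$ and chain these inequalities. For every $t$ in the finite set, every $s<t$ in it, and every continuous non-decreasing $f$, we obtain
\begin{equation}
\label{eq:finite}
\rho_t\geq\nu_t,\qquad\int f(x\vee t)\,\rd\rho_s(x)\leq\int f(x\vee t)\,\rd\rho_t(x).
\end{equation}

\emph{Step 2: all thresholds.} Exhaust $\cT$ by increasing finite sets. Both conditions in \eqref{eq:finite} are weakly closed, so a diagonal subsequence gives a family satisfying them on $\cT$.

For $t\notin\cT$, choose $t^{(n)}\downarrow t$ in $\cT$ along which $\rho_{t^{(n)}}$ converges weakly, and call the limit $\rho_t$. For $t\in\cT$ put $t^{(n)}=t$. Since $t\nu_t\leq t^{(n)}\nu_{t^{(n)}}\leq t^{(n)}\rho_{t^{(n)}}$, we get $\rho_t\geq\nu_t$, which is (R1). If $s<t$, then $s^{(n)}<t^{(n)}$ for large $n$, and $f(x\vee t^{(n)})\to f(x\vee t)$ uniformly. Hence \eqref{eq:finite} holds throughout $(0,1)$.

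\emph{Step 3: from functions to sets.} Let $D$ be $t$-increasing, and let $F\subseteq D$ be nonempty and compact. The functions
\[
f^{(n)}(x)=\Bigl(1-n\min_{y\in F}\max_i\,((y_i\vee t)-x_i)_+\Bigr)_+
\]
are continuous and non-decreasing. As $n\to\infty$, $f^{(n)}(x\vee t)$ decreases to the indicator of $\{x:x\vee t\geq y\vee t\text{ for some }y\in F\}$. This set contains $F$ and lies in $D$. Thus \eqref{eq:finite} gives $\rho_s(F)\leq\rho_t(D)$, and inner regularity gives (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:threshold}(iii) with $A_k$ the set of vectors having at least $k$ coordinates at most $q_k$. It shows that $\tau=q_{K\vee1}$ is admissible. If $K=0$, no statistic is at most $q_1$. In all cases, therefore, $\FDP=(\alpha/m)N_0(\tau)/\tau$, and Theorem~\ref{thm:dual} gives \eqref{eq:bound}.

Next let $\widetilde\bP$ be a monotone extension, and let $\tau$ be admissible on $[0,1]^{m+n}$. For fixed $\xi$, the map $x\mapsto\tau\bigl((x,h(x,\xi))_{(\cdot)}\bigr)$ is admissible by Lemma~\ref{lem:threshold}(i). Conditioning on $\xi$ and using Theorem~\ref{thm:dual} gives $\kappa(\widetilde\bP)\leq\kappa(\bP)$. With \eqref{eq:bound}, this shows that the right-hand side of \eqref{eq:exact} is at most $\kappa(\bP)$.

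For the reverse inequality, let $\tau$ be admissible on $[0,1]^m$, with values $t_1<\dots<t_L$ that are not atoms of $P_J$. Fix $\alpha\in(t_L,1)$. For a large integer $M$ put
\[
\delta=\alpha/M,\qquad b_0=0,\qquad b_k=\lceil t_k/\delta\rceil-m-1,
\]
so that $0<b_1<\dots<b_L\leq M-m$. Append $M-m$ alternatives as follows. For each $k\in[L]$, give $b_k-b_{k-1}$ of them the value
\[
t_k\,\ind\{\tau(\bP_{(\cdot)})<t_k\},
\]
and give the rest the value one.

This is a monotone extension. Indeed, suppose that $x\vee t\leq y\vee t$. If $t\geq t_k$, the maximum of the displayed coordinate and $t$ is $t$ at both $x$ and $y$. If $t<t_k$, then $x\vee t_k\leq y\vee t_k$, so $\tau(x)<t_k$ implies $\tau(y)<t_k$.

Let $\widetilde K$ be the number of rejections in the extension, whose critical values are $\delta i$, $i\in[M]$. On $\{\tau(\bP_{(\cdot)})=t_k\}$ there are $b_k$ appended zeros, so $\widetilde K\geq b_k$. If $\delta i\geq t_k$, let $l\geq k$ be the largest index with $t_l\leq\delta i$. The number of statistics at most $\delta i$ is then at most
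\[
b_l+m<\lceil t_l/\delta\rceil\leq i .
\]
Hence $t_k-(m+1)\delta\leq\delta\widetilde K<t_k$. Since $\widetilde\pi_0\alpha=m_0\delta$, it follows that
\[
\frac{\FDR_\alpha(\widetilde\bP)}{\widetilde\pi_0\alpha}\geq
\EE\left[\frac{\ind\{P_J\leq\tau(\bP_{(\cdot)})-(m+1)\delta\}}{\tau(\bP_{(\cdot)})}\right].
\]
No $t_k$ is an atom of $P_J$, so the right-hand side tends to the expectation in \eqref{eq:dual} as $M\to\infty$. The non-atoms are dense, and Theorem~\ref{thm:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
By Theorems~\ref{thm:main} and~\ref{thm:dual}, the stated FDR property is equivalent to the existence of a $1$-reference. The two sides of (R1) then have the same total mass, so $\rho_t$ must be the law of $\bP_{(\cdot)}$ given $P_J\leq t$. On $\{P_J\leq t\}$ we have
\begin{equation}
\label{eq:loo}
\bP_{(\cdot)}\vee t=(0,\bP^J_{(\cdot)})\vee t .
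\end{equation}
Thus (R2) for this family is equivalent to the displayed condition.
\end{proof}

\section{Proofs of the Embedding Theorems}
\label{s:embed}

Throughout this section, $\tau$ is admissible with values $t_1<\dots<t_L$. By Theorem~\ref{thm:dual}, it suffices to bound the expectation in \eqref{eq:dual} with $\bS=\bP_{(\cdot)}$.

\begin{proof}[Proof of Theorem~\ref{thm:embed-prds}]
Put $\tau_0=\tau(0,\bP^J_{(\cdot)})$. By \eqref{eq:loo} and Lemma~\ref{lem:threshold}(ii), $\tau(\bS)=\tau_0$ on $\{P_J\leq\tau(\bS)\}$. Hence
\[
\frac{\ind\{P_J\leq\tau(\bS)\}}{\tau(\bS)}\leq\frac{\ind\{Q\leq\tau_0\}}{\tau_0}.
\]
Work conditionally on $\cG$, and discard the initial indices $k$ for which $\{Q\leq t_k\}$ has probability zero. By (i), the conditional expectation of the right-hand side is at most
\[
\Lambda\sum_k\PP(\tau_0=t_k\mid Q\leq t_k,\cG).
\]
Each event $\{\tau_0\leq t_k\}$ is non-decreasing in $\bP^J_{(\cdot)}$. By (ii), the sum telescopes as in \eqref{eq:telescope} and is at most one.
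\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed-e}]
(i) Put $\mu_t(A)=\EE[N_0(t)\ind\{\bS\in A\}]/(m_0t)$. If $D$ is $t$-increasing, then $\{\bS\in D\}$ is determined by $\bP\vee t$. The assumption therefore gives $\mu_s(D)\leq\mu_t(D)$ for $s<t$. The expectation in \eqref{eq:dual} equals $\sum_k\mu_{t_k}\{\tau=t_k\}$. Telescoping bounds it by the total mass of $\mu_{t_L}$, which is at most one.

(ii) Since $\tau<1$, we have $\ind\{P_j\leq\tau\}/\tau\leq E_j$. Averaging over the nulls gives the bound $m/m_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed-cp}]
Let $\bL^{j\to1}$ be $\bL$ with its $j$th entry set to one. For $j\in\cH_0$ and $\varphi\geq0$, conditioning on $(\bW,\bL_{-j})$ gives
\begin{equation}
\label{eq:flip}
\EE[\ind\{L_j=1\}\varphi(\bW,\bL)]\leq r\,\EE[\ind\{L_j=0\}\varphi(\bW,\bL^{j\to1})].
\end{equation}
List the indices with label zero as $d_1,d_2,\dots$ in non-increasing order of score. Let $x^{(i)}$ be the sorted vector \eqref{eq:competition} computed from $\bL^{d_i\to1}$.

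Consider the statistics after this flip, before truncation at one. Index $d_i$ has statistic $rR_-(W_{d_i})/m\geq ri/m$. An index $l$ with original label one has statistic
\[
r\bigl(1+R_-(W_l)-\ind\{W_{d_i}\geq W_l\}\bigr)/m .
\]
Both expressions are non-decreasing in $i$, and all other statistics equal one. Thus $x^{(1)}\leq x^{(2)}\leq\cdots$, and $\tau_i=\tau(x^{(i)})$ is non-increasing in $i$.

Sum \eqref{eq:flip} over the nulls, and then enlarge the sum to all indices with label zero. This gives
\[
\EE\left[\frac{N_0(\tau(\bS))}{\tau(\bS)}\right]\leq r\,\EE\left[\sum_i\frac{\ind\{ri/m\leq\tau_i\}}{\tau_i}\right].
\]
If the inner sum is nonzero, let $i^*$ index its last nonzero term. Then $\tau_i\geq ri^*/m$ for all $i\leq i^*$, so the sum is at most $m/r$. Hence $m_0\kappa(\bP)\leq m$.
\end{proof}

\section{Analysis of Compound p-Values under Dependence}
\label{s:compound}

The first lemma indexes a step-up procedure by its number of false discoveries. In its applications, $a(k)$ and $v(k)$ count the alternatives and the nulls at or below the $k$th critical value.

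\begin{Lemma}
\label{lem:count}
Let $a$ and $v$ be non-decreasing integer-valued functions on $\{0,\dots,m\}$, with $a(0)=v(0)=0$, $a\leq m-m_0$ and $v\leq m_0$. For $0\leq j\leq m_0$ put $k_j=\max\{k:a(k)+j\geq k\}$, and let
\[
K=\max\{k:a(k)+v(k)\geq k\},\qquad V=\max\{j:v(k_j)\geq j\}.
\]
Then $K=k_V$ and $v(K)=V$.
\end{Lemma}

\subsection{The Decoupling Bound}

\begin{Lemma}
\label{lem:constants}
There are constants $0=c_0<c_1\leq c_2\leq\dots\leq1.9$ such that, for every $j\geq1$ and every finite sum $N$ of independent Bernoulli variables with $\EE[N]=\lambda>0$,
\[
(j/\lambda-c_{j-1})\,\PP(N\geq j)\leq c_j-c_{j-1}.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
The joint law of $(\bP_{\cH_0},\bP'_{\cH_0},\bP'_{\cH_1})$ is unchanged if $\bP'_{\cH_1}$ is replaced by $\bP_{\cH_1}$. We make this replacement, which preserves $\kappa(\bP;\bS')$.

Condition on $(Z,\bP_{\cH_1})$ and apply Lemma~\ref{lem:count} with the BH critical values. The $k_j$ are now fixed, and $k_j\geq1$ for $j\geq1$. Put $\lambda_j=\EE[v(k_j)]$.

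The event $\{V=j\}$ is the intersection of $\{v(k_j)\geq j\}$, which is decreasing in the null p-values, and $\{V\leq j\}$, which is increasing in them. For independent variables, an increasing event and a decreasing event are negatively correlated \citep{harris1960}. Thus
\[
\PP(V=j)\leq\PP(v(k_j)\geq j)\,\PP(V\leq j).
\]
For $j\geq1$ with $\lambda_j>0$, Lemma~\ref{lem:constants} then gives
\[
(j/\lambda_j-c_{j-1})\PP(V=j)\leq(c_j-c_{j-1})\PP(V\leq j),
\]
the inequality being trivial when $j/\lambda_j\leq c_{j-1}$.

Let $V'$ be the version of $V$ computed from $\bP'$. Let $I\in[m_0]$ be independent of everything else, with $\PP(I\leq j)=c_j/c_{m_0}$. Rearranging the last display yields
\begin{equation}
\label{eq:level}
j\,\PP(V=j)\leq\lambda_j\{c_j\PP(V\leq j)-c_{j-1}\PP(V\leq j-1)\}
=c_{m_0}\lambda_j\,\PP(V'\vee I=j).
\end{equation}
This also holds when $\lambda_j=0$. Divide by $k_j$ and sum over $j\geq1$. Since $(V',I)$ is conditionally independent of $\bP_{\cH_0}$, removing the conditioning gives
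\[
\FDR_\alpha(\bP)\leq c_{m_0}\,\EE\left[\frac{v(k_{V'\vee I})}{k_{V'\vee I}}\right].
\]

Let $v'$ be the null counting function of $\bP'$. For fixed $i\in[m_0]$, Lemma~\ref{lem:count} gives
\[
k_{V'\vee i}=k_{V'}\vee k_i=\max\{k\in[m]:a(k)+(v'(k)\vee i)\geq k\}.
\]
By Lemma~\ref{lem:threshold}(iii), the corresponding critical value is an admissible function $\tau_i$ of $\bS'$. Conditioning on $I$ and applying Theorem~\ref{thm:dual}, we conclude that
\[
\FDR_\alpha(\bP)\leq\frac{c_{m_0}\alpha}{m}\,\EE\left[\frac{N_0(\tau_I(\bS'))}{\tau_I(\bS')}\right]
\leq1.9\,\kappa(\bP;\bS')\,\pi_0\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Put $\rho_t(A)=\EE[\PP(\bS'\in A\mid Z)\mid Q\leq t]$. If $\PP(Q\leq t)=0$, use the point mass at the origin instead. Conditional independence gives
\[
\PP(P_J\leq t,\ \bS'\in A)\leq\EE[\PP(Q\leq t\mid Z)\,\PP(\bS'\in A\mid Z)]\leq t\rho_t(A).
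\]
For a non-decreasing set $D$, the function $z\mapsto\PP(\bS'\in D\mid Z=z)$ is non-decreasing. Hence $\rho_t(D)$ is non-decreasing in $t$. The family is therefore a $1$-reference, and Theorem~\ref{thm:decouple} applies.
\end{proof}

\subsection{The Optimal Constant}

\begin{Lemma}
\label{lem:general}
Let $U_1,\dots,U_{m_0}\in(0,1)$ be independent, with $\sum_i\PP(U_i\leq t)\leq m_0t$ for all $t\in[0,1]$. Let $0\leq s_1\leq\dots\leq s_{m_0}<1$, and let $V$ be the largest $j$ with $U_{(j)}\leq s_j$, or zero if there is none. Then $\EE[V/s_V;\ V\geq1]\leq C_*m_0$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In model (i), let $Z$ be the calibration sample in decreasing order. We first show that both models have the following structure. There are non-decreasing functions $y_k(z)\in(-\infty,\infty]$ such that, almost surely, $P_j\leq q_k$ if and only if $X_j\geq y_k(Z)$. There are also random elements $Z^{(1)},\dots,Z^{(m)}$, independent of $\bX$, such that
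\begin{align}
&\EE[\Gb(y_k(Z))f(Z)]\leq q_k\,\EE[f(Z^{(k)})]\quad\text{for all }f\geq0,\label{eq:tilt}\\
&Z^{(1)}\leq\dots\leq Z^{(m)},\qquad y_1(Z^{(1)})\geq\dots\geq y_m(Z^{(m)}).\label{eq:path}
\end{align}
Below, $\xi$ is an independent uniform variable on $(0,1)$.

\emph{Model (i).} Put $\ell_k=\lfloor(n+1)q_k\rfloor$ and $y_k(z)=z_{\ell_k}$, with $z_0=\infty$. Ties between test and calibration scores have probability zero, so these cut-offs describe the events $\{P_j\leq q_k\}$.

We use the familiar device of pooling one test score with the calibration sample \citep{marandon2024}. Let $B_1>\dots>B_{n+1}$ be an ordered i.i.d.\ sample from $\Gb$, and let $B_{-i}$ omit its $i$th entry. Adding one independent draw from $\Gb$ to the calibration sample shows that
\[
\EE[\Gb(y_k(Z))f(Z)]=\frac1{n+1}\sum_{i=1}^{\ell_k}\EE[f(B_{-i})].
\]
Thus \eqref{eq:tilt} holds with $Z^{(k)}=B_{-i_k}$, where $i_k=1\vee\lceil\ell_k\xi\rceil$. Deleting a later entry gives a larger vector, so $Z^{(k)}$ is non-decreasing in $k$. Also, $y_k(Z^{(k)})$ equals $B_{\ell_k+1}$ if $\ell_k\geq1$ and $\infty$ otherwise. This proves \eqref{eq:path}.

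\emph{Model (ii).} Put $\gamma_k=\Hb^{-1}(q_k)$, which decreases in $k$, and $y_k(z)=z+\gamma_k$. Let $\phi$ be the density of $Z$. Let $Z^{(k)}$ be the $\xi$-quantile of the density
\[
z\mapsto\phi(z)\Gb(z+\gamma_k)/q_k .
\]
Then \eqref{eq:tilt} holds with equality. By log-concavity, $\Gb(z+\gamma_{k+1})/\Gb(z+\gamma_k)$ is non-decreasing in $z$. The densities therefore increase in likelihood ratio order, which gives $Z^{(k)}\leq Z^{(k+1)}$.

Moreover, $Z^{(k)}+\gamma_k$ is the $\xi$-quantile of the density $w\mapsto\phi(w-\gamma_k)\Gb(w)/q_k$. By log-concavity, $\phi(w-\gamma_{k+1})/\phi(w-\gamma_k)$ is non-increasing in $w$. These quantiles are thus non-increasing in $k$, which proves \eqref{eq:path}.

\emph{The upper bound.} Let $T(y)$ count all scores at least $y$, and let $T_0(y)$ count the null ones. With $0/0=0$, define
\[
f_k(z)=\frac{\EE\bigl[T_0(y_k(z))\,\ind\{T(y_k(z))\geq k,\ T(y_l(z))<l\text{ for all }l>k\}\bigr]}{\Gb(y_k(z))}.
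\]
By independence of $\bX$ and $Z$, and by \eqref{eq:tilt},
\[
\FDR_\alpha(\bP)=\sum_{k=1}^m\frac1k\EE[\Gb(y_k(Z))f_k(Z)]\leq\frac\alpha m\,\EE\left[\sum_{k=1}^mf_k(Z^{(k)})\right].
\]
Fix the path $(Z^{(k)})$ and put $w_k=y_k(Z^{(k)})$. For $l>k$, \eqref{eq:path} gives $y_l(Z^{(k)})\leq w_l$, so $T(y_l(Z^{(k)}))\geq T(w_l)$. Therefore
\begin{equation}
\label{eq:reduce}
\sum_kf_k(Z^{(k)})\leq\sum_k\frac{\EE\bigl[T_0(w_k)\,\ind\{T(w_k)\geq k,\ T(w_l)<l\text{ for all }l>k\}\bigr]}{\Gb(w_k)}.
\end{equation}
The indicators describe the step-up procedure for $U_j=\Gb(X_j)$ with critical values $u_k=\Gb(w_k)\in[0,1)$. These values are non-decreasing by \eqref{eq:path}. Given $\bX_{\cH_1}$, Lemma~\ref{lem:count} identifies the right-hand side of \eqref{eq:reduce} with $\EE[V/s_V;\ V\geq1]$, where $s_j=u_{k_j}$. Lemma~\ref{lem:general} bounds this by $C_*m_0$, and so $\FDR_\alpha(\bP)\leq C_*\pi_0\alpha$.

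\emph{Optimality.} Let $c<C_*$. Choose an independent, randomized super-uniform $\bP^0$ and a level $\alpha$ with $\FDR_\alpha(\bP^0)>c\pi_0\alpha$. The rejection set is right-continuous in $\alpha$. After increasing $\alpha$ slightly, we may therefore assume that no critical value is an atom of any $P^0_j$.

Replace values above $\alpha$ by independent uniform variables on $(\alpha,1)$, and replace zeros by $q_1/2$. This preserves the rejections and independence. It also preserves randomized super-uniformity, since a null equals zero with probability zero. Now set $X_j=\Gb^{-1}(P^0_j)$.

In model (i) let $n\to\infty$, and in model (ii) replace $Z$ by $\varepsilon Z$ and let $\varepsilon\downarrow0$. In both cases $\bP\to\bP^0$ almost surely, so the rejection sets eventually agree. By bounded convergence, the FDR eventually exceeds $c\pi_0\alpha$.
\end{proof}

\section{Analysis of Integrated Tests}
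\label{s:integration}

\begin{proof}[Proof of Theorem~\ref{thm:integration}]
Let $\tau$ be admissible, and condition on all blocks other than block $g$. By Lemma~\ref{lem:threshold}(i), $\tau(\bP_{(\cdot)})$ is then an admissible function of $\bP^g_{(\cdot)}$. By Theorem~\ref{thm:dual}, the nulls of block $g$ contribute at most $m_0^g\kappa(\bP^g)$ to $\EE[N_0(\tau)/\tau]$. Summing over $g$ and taking the supremum over $\tau$ proves the first claim.

For each listed type, $m_0^g\kappa(\bP^g)$ is at most the size of the block. Hence $m_0\kappa(\bP)\leq m$, and \eqref{eq:bound} gives the second claim.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}
\label{s:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
(i) Every $t$-increasing set is non-decreasing, and its preimage under a tail-monotone map is $t$-increasing.

(ii) For $t\geq\tau(x)$ we have $x\vee t=y\vee t$, so $\tau(x)<t$ if and only if $\tau(y)<t$. Taking $t=\tau(x)$ gives $\tau(y)\geq\tau(x)$. Letting $t\downarrow\tau(x)$ gives the reverse inequality.

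(iii) For $1\leq k<m$, the threshold is at most $q_k$ exactly on $\bigcap_{l>k}A_l^c$, and this set is $q_{k+1}$-increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The index $k=a(K)+v(K)$ lies in $[K,m]$ and satisfies $a(k)+v(k)\geq k$. Hence $K=a(K)+v(K)$. Put $j=v(K)$. Then $K\leq k_j$, so $v(k_j)\geq j$ and $V\geq j$.

Conversely, $a(k_V)+v(k_V)\geq a(k_V)+V\geq k_V$, so $K\geq k_V\geq k_j\geq K$. Thus $K=k_V$ and $j=v(k_V)\geq V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constants}]
Markov's inequality allows $c_1=1$. We claim that, for $j\geq2$ and $c\geq1$,
\begin{equation}
\label{eq:Delta}
(j/\lambda-c)\PP(N\geq j)\leq\Delta_j(c):=
\frac{c^2(j+1)}{j\{(c-1)j+c+1\}}\cdot\frac{\re^{j/c-1}}{2^{j-1}\sqrt{2\pi(j-1)}}.
\end{equation}
This is trivial if $\lambda\geq j/c$. Put $\lambda_*=(j-1)/c$.

If $\lambda_*<\lambda<j/c$, retain each success independently with probability $\lambda_*/\lambda$. The resulting Bernoulli sum $N_*$ has mean $\lambda_*$, and $\PP(N_*\geq j)\geq(\lambda_*/\lambda)^j\PP(N\geq j)$. The function $\lambda^j(j/\lambda-c)$ is non-increasing for $\lambda\geq\lambda_*$. Hence
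\[
(j/\lambda-c)\PP(N\geq j)\leq(j/\lambda_*-c)\PP(N_*\geq j),
\]
and it suffices to treat $\lambda\leq\lambda_*\leq j-1$.

By \citet[Theorem~4]{hoeffding1956}, a sum $N$ of $n\geq j$ independent Bernoulli variables with mean $\lambda\leq j-1$ satisfies $\PP(N\geq j)\leq\PP\{\mathrm{Bin}(n,\lambda/n)\geq j\}$. Pad the sum with zeros and let $n\to\infty$. Bounding the resulting Poisson tail by a geometric series gives
\[
\PP(N\geq j)\leq\frac{\re^{-\lambda}\lambda^j}{j!}\cdot\frac1{1-\lambda_*/(j+1)}
=\frac{\re^{-\lambda}\lambda^j}{j!}\cdot\frac{c(j+1)}{(c-1)j+c+1}.
\]
The inequality $x\leq\re^{x-1}$ gives $1-c\lambda/j\leq(c/j)\re^{j/c-\lambda-1}$. Maximizing at $\lambda=(j-1)/2$ and using Stirling's lower bound gives
\[
\frac{\re^{-2\lambda}\lambda^{j-1}}{(j-1)!}\leq\frac1{2^{j-1}\sqrt{2\pi(j-1)}}.
\]
These three estimates prove \eqref{eq:Delta}.

Substitution in \eqref{eq:Delta} gives the following values, with the middle row rounded upward.
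\[
\begin{array}{c|ccccccc}
j&2&3&4&5&6&7&8\\ \hline
\Delta_j(c_{j-1})\leq&0.407&0.159&0.087&0.052&0.034&0.023&0.016\\
c_j&1.41&1.57&1.66&1.715&1.75&1.773&1.79
\end{array}
\]
In each column $c_j-c_{j-1}\geq\Delta_j(c_{j-1})$. For $j\geq9$ put $c_j=c_{j-1}+\Delta_j(1.79)$. This choice is valid because the left-hand side of \eqref{eq:Delta} is non-increasing in $c$.

The first fraction in \eqref{eq:Delta} is decreasing in $j$, so
\[
\frac{\Delta_{j+1}(1.79)}{\Delta_j(1.79)}\leq\frac{\re^{1/1.79}}2<\frac78 .
\]
Since $\Delta_9(1.79)<0.012$, every $c_j$ is at most $1.79+8(0.012)<1.9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Fix $\alpha\in(s_{m_0},1)$. For large $M$ put $\delta=\alpha/M$, $b_0=0$ and $b_j=\lceil s_j/\delta\rceil$, so that $b_{m_0}+m_0\leq M$. Use the $U_i$ as null p-values and append $M-m_0$ deterministic alternatives. For each $j\in[m_0]$, place $b_j-b_{j-1}$ of them at $\delta(b_j+j)$, and place the rest at one.

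In Lemma~\ref{lem:count} for this problem, $a(k)=b_l$, where $l$ is the largest index with $b_l+l\leq k$. Hence $k-a(k)$ equals $j$ at $k=b_j+j$ and exceeds $j$ for all larger $k$. Thus $k_j=b_j+j$. Writing $V_M$ for the number of false discoveries, the definition of $C_*$ gives
\[
\EE\left[\frac{V_M}{\delta k_{V_M}};\ V_M\geq1\right]\leq C_*m_0 .
\]
As $M\to\infty$, each $\delta k_j$ tends to $s_j$ from above. Counting functions are right-continuous, so for every outcome $V_M=V$ for all large $M$. Fatou's lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{armstrong2022}
Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

\bibitem[Barber and Cand\`es(2015)]{bc2015}
Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

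\bibitem[Barber et~al.(2020)]{bcs2020}
Barber, R. F., Cand\`es, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48, 1409--1431.

\bibitem[Barber and Samworth(2025)]{bs2025}
Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

\bibitem[Bates et~al.(2023)]{bates2023}
Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. \emph{Ann. Statist.} 51, 149--178.

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{by2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

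\bibitem[Blanchard and Roquain(2008)]{br2008}
Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.

\bibitem[Deng and Fu(2026)]{deng2026}
Deng, M. and Fu, Y. (2026). The randomized BH: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245.

\bibitem[Goeman(2026)]{goeman2026}
Goeman, J. (2026). A uniform improvement of the Benjamini--Hochberg procedure via e-closure. arXiv:2606.01854.

\bibitem[Harris(1960)]{harris1960}
Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

\bibitem[Heesen and Janssen(2015)]{hj2015}
Heesen, P. and Janssen, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. \emph{Electron. J. Stat.} 9, 679--716.

\bibitem[Hoeffding(1956)]{hoeffding1956}
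Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.

\bibitem[Ignatiadis and Roquain(2026)]{ir2026}
Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

\bibitem[Li and Zhang(2027)]{lz2027}
Li, Z. and Zhang, Z. (2027). Sharp false discovery rate bounds for the Benjamini--Hochberg procedure under conditional independence. arXiv:2612.48850.

\bibitem[Marandon et~al.(2024)]{marandon2024}
Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.} 52, 157--183.

\bibitem[Sion(1958)]{sion1958}
Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

\bibitem[Storey et~al.(2004)]{sts2004}
Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

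\bibitem[Strassen(1965)]{strassen1965}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

\bibitem[Su(2018)]{su2018}
Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem[Wang and Ramdas(2022)]{wr2022}
Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 822--852.

\end{thebibliography}
\end{document}
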